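\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PP{\mathcal{P}}
\def\hG{\hat{G}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\eqdist}{\stackrel{\text{\rm (d)}}{=}}

\begin{document}

\title{\bf Age of information for M/GI/1 push-out buffers:\\ a short derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The system $\PP_m$, $m\ge2$, is a single-server non-preemptive LIFO queue with
room for $m$ messages, which discards the oldest waiting message on overflow.
For Poisson arrivals and i.i.d.\ service times of finite mean, Kesidis,
Konstantopoulos and Zazanis reduced the stationary mean age of information of
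$\PP_3$ to a list of cases, to be assembled by computer algebra. Under the same
assumptions we derive one short formula for every $m\ge2$, by hand and without
case analysis. The argument also gives the Laplace transform, and shows that
the stationary age increases stochastically with $m\ge2$.
\end{abstract}

\section{The background}

In a system that processes messages, let $A(t)$ be the latest arrival time
among the messages whose service has been completed by time $t$. The age of
information (AoI) is $\alpha(t)=t-A(t)$. In particular, serving an obsolete
message does not affect the AoI.\footnote{This is the definition used in the
computations of \cite{KKZ}; see the proof of equations (5) and (6) there. The
opening paragraph of \cite{KKZ} speaks instead of the last message to depart.}

Fix an integer $m\ge2$. The system $\PP_m$ has one server and $m-1$ waiting
cells. Arrivals form a Poisson process of rate $\lambda$. Service times are
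positive, i.i.d.\ with finite mean $1/\mu$, and independent of the arrivals.
A free server takes the newest message present and serves it to the end. An
arrival that finds all cells taken pushes out the oldest waiting message. We
write $\alpha_m$ for the stationary AoI.

Inoue, Masuyama, Takine and Tanaka \cite{IMTT} found the law of $\alpha_2$ (see
also \cite{KKZa}) and its analogue for a stable infinite buffer. Kang, Tripathi
and Brinton \cite{KTB} computed the mean \emph{peak} age for all $m$ when
service is exponential. The only derivation of $\E\alpha_3$ for general service
times that we know is that of Kesidis, Konstantopoulos and Zazanis \cite{KKZ}.
It conditions on the queue lengths at three consecutive departures, traces the
freshest served message back through each configuration, and leaves the sum to
a computer.

No message has to be traced if one looks forward in time: the stationary AoI
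has the law of the time until a message that has not yet arrived is first
delivered. This identity is known. It is used for parallel servers in
\cite[eq.~(12)]{Par} and for FIFO queues with blocking by Cao
\cite[eq.~(20)]{Cao}. Our contribution is the observation that in $\PP_m$ the
mean of this time obeys a first-order linear recursion, whose stationary
average telescopes. The other two tools, the embedded chain and Palm inversion,
are classical and are also the starting point of \cite{KKZ}.

\section{The analysis}

Let $\sigma$ be a generic service time, $\hG(s)=\E e^{-s\sigma}$ and
$\rho=\lambda/\mu$. Let $N(\cdot)$ be a Poisson process of rate $\lambda$
independent of $\sigma$, and put
\[
N=N(\sigma),\qquad
a_n=\P(N=n)=\frac{(-\lambda)^n\hG^{(n)}(\lambda)}{n!},\qquad
g=a_0,\qquad
\delta=\frac1\mu-\frac{1-g}{\lambda}.
\]
The policy never inspects the service time of a waiting message, so we may draw
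each service time when that service begins. By a departure we mean a service
completion.

The numbers of messages left behind by successive departures form an
irreducible Markov chain on $\{0,\dots,m-1\}$, which moves from $k$ to
$((k-1)^++N)\wedge(m-1)$. The queue regenerates whenever it empties, in cycles
of finite mean, and we work with its stationary version. Equating the flows in
and out of $\{0,\dots,k-1\}$ gives the stationary law $\pi$ of the chain
recursively:
\begin{equation}\label{cut}
g\,\pi_k=\sum_{i<k}\pi_i\,\P\big((i-1)^++N\ge k\big),\qquad 1\le k\le m-1 .
\end{equation}
Let $K$ have law $\pi$ and be independent of $\sigma$ and $N(\cdot)$. Set
\[
J=(K-1)^+,\qquad L_x=(J+N(x))\wedge(m-1),\qquad \ell=\P(J+N\ge m).
\]
Thus a typical service begins with $J$ messages waiting, has $L_x$ waiting
after $x$ time units, and sees an overflow with probability $\ell$.
Stationarity of $\pi$ says that $L_\sigma\eqdist K$.

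\begin{theorem}\label{thm:mean}
For $\PP_m$ as defined above, with any $m\ge2$,
\begin{equation}\label{mean}
\E\alpha_m=\frac1\lambda+\frac1\mu+
\frac{\frac12\lambda\,\E\sigma^2-\delta\,\big(\pi_0/g-g^{m-2}\ell\big)}{\rho+\pi_0},
\end{equation}
both sides being infinite if $\E\sigma^2=\infty$. In particular,
\begin{equation}\label{three}
\E\alpha_3=\frac1\lambda+\frac1\mu+
\frac{\frac12\lambda(1-a_1)\,\E\sigma^2
-\delta a_0\big[1+a_0a_2-(1-a_1)(1-a_0-a_1)\big]}{a_0^2+\rho(1-a_1)} .
\end{equation}
\end{theorem}

We establish three facts here and combine them in Section \ref{sec:synth}.

\paragraph{Step 1.}
Let $\tau$ be the first arrival time after $0$, and let $B$ be the first time
at or after $\tau$ at which a service begins. Then
\begin{equation}\label{forward}
\alpha_m\eqdist B+\sigma,\qquad\text{with $\sigma$ independent of $B$.}
\end{equation}
Indeed, services begun before $B$ were begun before $\tau$, so they are of
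messages that arrived by time $0$. The service begun at $B$ is of the newest
message, which arrived after $0$. So if that service ends at $D$, then, for
$x>0$,
\[
D\le x\iff A(x)>0\iff\alpha(x)<x .
\]
By stationarity $\P(D\le x)=\P(\alpha_m<x)$ for all $x>0$, whence
$D\eqdist\alpha_m$. Finally, $D-B$ is a freshly drawn service time.

\paragraph{Step 2.}
Let $\beta_k$ be the mean of $B$ when a departure at time $0$ leaves $k$
messages behind. If $k=0$ then $B=\tau$. If $k\ge1$, a service begins, and $B$
is the end of it unless nothing arrives meanwhile. In that event, of
probability $g$, we start afresh with $k-1$ messages. Hence
\begin{equation}\label{rec}
\beta_0=1/\lambda,\qquad \beta_k=1/\mu+g\,\beta_{k-1}.
\end{equation}
Define the number $\beta_{-1}$ so that the recursion also holds for $k=0$.
Since $\beta_1-\beta_0=\delta$,
\begin{equation}\label{inc}
\beta_k-\beta_{k-1}=\delta g^{k-1},\qquad k\ge0 .
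\end{equation}
In the stationary system, let $R$ be the remaining service time and $L$ the
number of waiting messages at time $0$, with $R=L=0$ if the server is idle.
Given $(R,L)$, nothing arrives in $(0,R]$ with probability $e^{-\lambda R}$,
so the same reasoning gives
\begin{equation}\label{cond}
\E(B\mid R,L)=R+e^{-\lambda R}\beta_L .
\end{equation}

\paragraph{Step 3.}
By the Palm inversion formula \cite{BB}, the stationary mean of a nonnegative
process is the mean of its integral over a typical interdeparture interval,
divided by the mean length of that interval. With probability $\pi_0$ the
interval opens with an idle period of mean $1/\lambda$. The rest of it is one
service, during which the state runs through $(\sigma-x,L_x)$, $0\le x<\sigma$.
The mean length is $(\rho+\pi_0)/\lambda$, and so, for measurable $F\ge0$,
\begin{equation}\label{palm}
(\rho+\pi_0)\,\E F(R,L)=\pi_0F(0,0)+\lambda\,\E\int_0^\sigma F(\sigma-x,L_x)\,dx .
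\end{equation}

\section{The synthesis}\label{sec:synth}

\begin{proof}[\bf\em Proof of Theorem \ref{thm:mean}]
Inserting \eqref{cond} in \eqref{palm} gives
\begin{equation}\label{EB}
(\rho+\pi_0)\,\E B=\frac{\pi_0}\lambda+\frac\lambda2\,\E\sigma^2+I,
\qquad I=\lambda\,\E\int_0^\sigma e^{-\lambda(\sigma-x)}\beta_{L_x}\,dx .
\end{equation}
In $I$, the value $N(x)=n$ carries the weight
\[
\lambda\,\E\int_0^\sigma e^{-\lambda(\sigma-x)}\,e^{-\lambda x}\frac{(\lambda x)^n}{n!}\,dx
=\E\Big[e^{-\lambda\sigma}\frac{(\lambda\sigma)^{n+1}}{(n+1)!}\Big]=a_{n+1}.
\]
Therefore, with $X=(J+N)\wedge m$,
\[
I=\sum_{n\ge0}a_{n+1}\,\E\beta_{(J+n)\wedge(m-1)}
=\E(\beta_{X-1};\,N\ge1)=\E\beta_{X-1}-g\,\E\beta_{J-1}.
\]
Now $X=L_\sigma$ except on an event of probability $\ell$, on which $X=m$ and
$L_\sigma=m-1$. Likewise $J=K-1$ except on an event of probability $\pi_0$, on
which $J=K=0$. So $L_\sigma\eqdist K$, \eqref{rec} and \eqref{inc} yield
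\begin{align*}
\E\beta_{X-1}&=\E\beta_{K-1}+\ell\,\delta g^{m-2},\\
g\,\E\beta_{J-1}=\E\beta_J-1/\mu&=\E\beta_{K-1}+\pi_0\,\delta/g-1/\mu .
\end{align*}
On subtracting, $\E\beta_{K-1}$ cancels and
$I=1/\mu-\delta(\pi_0/g-g^{m-2}\ell)$. Since
$\pi_0/\lambda+1/\mu=(\rho+\pi_0)/\lambda$, equations \eqref{EB} and
\eqref{forward} give \eqref{mean}.

For $m=3$, \eqref{cut} reads $g\pi_1=(1-g)\pi_0$ and
$g\pi_2=(1-a_0-a_1)(\pi_0+\pi_1)$. Hence
\[
\frac{\pi_0}{g}=\pi_0+\pi_1=\frac{a_0}{1-a_1},\qquad
\ell=\P(N\ge2)-a_2\,\P(J=0)=1-a_0-a_1-\frac{a_0a_2}{1-a_1},
\]
and \eqref{mean} becomes \eqref{three}.
\end{proof}

\begin{remark}
For $m=2$ we have $\pi_0=g$ and $\ell=1-a_0-a_1$, and \eqref{mean} rearranges
to equation (9) of \cite{KKZ}. For $m=3$, two corrections to \cite{KKZ} are
needed before comparing. First, the transition probabilities in its equation
(3) should read $\mathsf P_{i,j}\mathsf P_{j,\ell}$. Second, the weight $q$ in
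its equation (6) stands for the probability that a service saw exactly one
arrival, given that it left two messages behind. This forces the previous
departure to have left two as well, so the weight is $\pi_2a_1/\pi_2=a_1$
rather than $a_1/(1-a_0)$. For exponential service the weight is immaterial,
and with $\lambda=\mu=1$ both methods give $81/32$. For $\lambda=1$ and
$\sigma\equiv1$, both \eqref{three} and the corrected recipe give $2.253$ to
three decimals, while the printed weight gives $2.260$.
\end{remark}

\section{The transform}

The same three steps determine the whole law. Fix $s>0$ and write
\[
\theta=\lambda+s,\qquad h=\hG(\theta),\qquad
\psi(s)=\frac{1-\hG(s)}{s},\qquad \Delta=\psi(s)-\psi(\theta).
\]

\begin{theorem}\label{thm:lst}
For $\PP_m$ with any $m\ge2$,
\begin{equation}\label{lst}
\E e^{-s\alpha_m}=\frac{\lambda\hG(s)}{\rho+\pi_0}
\left[\frac{\pi_0+\lambda\psi(s)}{\theta}
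+s\Delta\,\frac{\pi_0-\lambda h^{m-1}w_{m-1}}{s+\lambda h}\right],
\end{equation}
where $w_{-1}=0$ and $w_0,\dots,w_{m-1}$ are given successively by
\begin{equation}\label{w}
sw_k+\lambda w_{k-1}=\pi_k-h\,\P(J=k)\quad(0\le k\le m-2),\qquad
\theta w_{m-1}+\lambda w_{m-2}=\pi_{m-1}.
\end{equation}
\end{theorem}

\begin{proof}[\bf\em Proof]
Repeat Step 2 for $(1-e^{-sB})/s$ in place of $B$, and call the means
$\gamma_k$. This gives
\[
\gamma_0=1/\theta,\qquad \gamma_k=\psi(s)+h\gamma_{k-1},\qquad
\E(e^{-sB}\mid R,L)=e^{-sR}-s\,e^{-\theta R}\gamma_L .
\]
With $\gamma_{-1}$ defined by the recursion,
$\gamma_k-\gamma_{k-1}=\Delta h^{k-1}$ for $k\ge0$. Put
\[
w_k=\E\int_0^\sigma e^{-\theta(\sigma-x)}\1\{L_x=k\}\,dx,\qquad
\Phi=\sum_{k=0}^{m-1}w_k\gamma_k .
\]
Then $\sum_kw_k=\psi(\theta)$, and \eqref{palm} gives
\begin{equation}\label{LB}
(\rho+\pi_0)\,\E e^{-sB}=\lambda\big[\pi_0/\theta+\psi(s)-s\Phi\big].
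\end{equation}
For any function $\varphi$ on $\{0,\dots,m-1\}$ we have
$\frac{d}{dx}\E\varphi(L_x)=\lambda\,\E[\varphi((L_x+1)\wedge(m-1))-\varphi(L_x)]$.
Integrate the derivative of $e^{-\theta(\sigma-x)}\E\varphi(L_x)$ over
$0\le x\le\sigma$, average over $\sigma$, and use $L_\sigma\eqdist K$:
\[
\E\varphi(K)-h\,\E\varphi(J)
=\sum_{k=0}^{m-1}w_k\big[s\varphi(k)+\lambda\varphi\big((k+1)\wedge(m-1)\big)\big].
\]
Indicators of single points give \eqref{w}. The choice
$\varphi(k)=\gamma_{k-1}$ telescopes as in Section \ref{sec:synth}:
\[
\psi(s)-\frac{\pi_0\Delta}{h}
=\frac sh\big(\Phi-\psi(s)\psi(\theta)\big)
+\lambda\big(\Phi-w_{m-1}\Delta h^{m-2}\big).
\]
As $h+s\psi(\theta)=(s+\lambda h)/\theta$, this says that
\[
\Phi=\frac{\psi(s)}\theta-\Delta\,\frac{\pi_0-\lambda h^{m-1}w_{m-1}}{s+\lambda h}.
\]
Substitute this in \eqref{LB} and multiply by $\hG(s)$, according to
\eqref{forward}.
\end{proof}

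\section{Comparisons}

In \cite{KKZ} the means are observed, without proof, to increase with $m\ge2$
for deterministic and for exponential service. The stochastic comparison of
$\alpha_m$ with $\alpha_2$ is part of a wider conjecture that is posed, and
partially proved, in \cite{KKZa}.

\begin{theorem}\label{thm:order}
Fix $\lambda$ and a service law of finite mean. For every $m\ge2$, $\alpha_m$
is stochastically smaller than $\alpha_{m+1}$. If $\E\sigma^2<\infty$, then
\begin{equation}\label{bounds}
\frac1\lambda+\frac1\mu<\E\alpha_m<\E\alpha_{m+1}
\le\frac1\lambda+\frac1\mu+\frac\lambda2\,\E\sigma^2 .
\end{equation}
\end{theorem}

\begin{proof}[\bf\em Proof]
Given $(R,L)=(r,k)$, let $t_j$ be $r$ plus the next $j$ service times. Then $B$
is the first point at or after $\tau$ of the set
$\{t_0,\dots,t_{k-1}\}\cup[t_k,\infty)$. Call this point $B(r,k)$. It does not
involve $m$, it is at least $B(0,0)=\tau$, and it is nondecreasing in $k$
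because the set shrinks as $k$ grows.

Let $f$ be a bounded nondecreasing function, or the identity. The function
$F(r,k)=\E[f(B(r,k))-f(\tau)]$ is nonnegative and nondecreasing in $k$, and
\eqref{palm} gives
\[
\E f(B)=\E f(\tau)+\frac{\lambda}{\rho+\pi_0}\,
\E\int_0^\sigma F\big(\sigma-x,(J+N(x))\wedge(m-1)\big)\,dx .
\]
By \eqref{cut}, the law $\pi$ for $\PP_m$ is the law $\pi$ for $\PP_{m+1}$
conditioned on $\{0,\dots,m-1\}$. So, as $m$ grows, $\pi_0$ decreases strictly
and $J$ increases stochastically. Thus $\E f(B)$ is nondecreasing in $m$, and
\eqref{forward} gives the stochastic order. When $f$ is the identity and
$\E\sigma^2<\infty$, the expected integral is positive and finite, so the
increase is strict.

The outer bounds in \eqref{bounds} follow from \eqref{mean} and three
observations. First, $\delta=\E\int_0^\sigma(1-e^{-\lambda x})\,dx$ lies
strictly between $0$ and $\frac12\lambda\E\sigma^2$. Second,
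$\pi_0/g=\P(K\le1)$ lies in $[g^{m-2},1]$, since $m-2$ consecutive services
without arrivals take the chain to $\{0,1\}$. Third, $\rho+\pi_0\ge1$, since
$\E K=\E L_\sigma\le\E J+\rho=\E K-1+\pi_0+\rho$.
\end{proof}

The one-cell system $\PP_1$, in which each arrival replaces the message in
service, has $\E\alpha_1=1/(\lambda g)$ \cite{KKZ19}. For exponential service
this equals the lower bound in \eqref{bounds}. For deterministic service it
equals $e^\rho/\lambda$, which exceeds the upper bound
$(1+\rho+\rho^2/2)/\lambda$. This proves both chains of inequalities stated at
the end of \cite{KKZ}:
\begin{align*}
&\E\alpha_1<\E\alpha_2<\E\alpha_3<\cdots&&\text{for exponential service,}\\
&\E\alpha_2<\E\alpha_3<\cdots<\E\alpha_1&&\text{for deterministic service.}
\end{align*}

\section{Afterword}

\noindent
1.\ The term subtracted in the numerator of \eqref{mean} lies in $[0,1/\mu]$.
Hence, for a fixed service law with $\E\sigma^2<\infty$, the mean $\E\alpha_m$
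tends to $1/\mu+\frac12\mu\,\E\sigma^2$ as $\lambda\to\infty$, whatever the
value of $m\ge2$.

\noindent
2.\ Step 1 does not use the Poisson assumption, so it also covers the variant
mentioned in \cite{KKZ}: exponential service and stationary renewal arrivals,
with positive gaps distributed as $T$, of mean $1/\lambda$. There $B-\tau$ is a
fresh exponential time if the arrival at $\tau$ finds the server busy, and is
zero otherwise. Palm inversion at the arrivals gives
\[
\E e^{-s\alpha_m}=\frac{\lambda\mu}{s(\mu+s)}\,
\E\Big[(1-e^{-sT})\Big(1-\frac{s}{\mu+s}\,\1\{Z<M\}\Big)\Big].
\]
Here $Z$ is Poisson with mean $\mu T$ given $T$. The number $M$ of messages
present just after an arrival is independent of $(T,Z)$ and has the stationary
law of the chain $M\mapsto((M-Z)^++1)\wedge m$.

\end{document}
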